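\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\Prob}[1]{\mathbb{P}\left[ #1 \right]}

\title{A Short Proof that Private Traffic Counts\\ Give Accurate Travel Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A routing service can protect the locations of its users by working with noisy vehicle counts. Tsao, Yang, Gopalakrishnan and Pavone proposed such a service. Their main theorem states that, on a large enough road, Laplace noise changes the estimated travel time by a fraction at most $\delta$ with high probability, whatever the level of traffic. Their proof treats light and heavy traffic separately, and in heavy traffic it uses calculus to reach the slightly weaker bound $\delta/(1-\delta)$.

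We prove the theorem in a few lines, with the stated constant $\delta$, with no division into cases and with no calculus. The proof rests on one inequality: the change in the vehicle count is at least the change in travel time multiplied by the larger of the two flows. It also gives a stronger conclusion, in which the error is at most $\delta$ times the \emph{free-flow} travel time.
\end{abstract}

\section{Introduction}\label{sec:intro}

Route recommendations depend on knowing how congested the roads are, and this knowledge usually comes from the locations of drivers. Locations are sensitive, so it is desirable to publish only the number of vehicles on each road, with enough random noise to hide any one driver. Tsao, Yang, Gopalakrishnan and Pavone \cite{TYGP} designed a protocol in which drivers compute these noisy counts without a trusted party. Each count is then converted into a travel time through the delay function of the road.

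The usefulness of such a service depends on how much of the noise survives the conversion. Delay functions may be arbitrarily steep, so one might expect a few spurious vehicles to produce a large error on a busy road. The main theorem of \cite{TYGP} says that this does not happen once the capacity of the road exceeds an explicit threshold. This paper gives an elementary explanation of that fact.

\subsection{Statement of Contributions}\label{sec:intro:soc}

We give a new and self-contained proof of \cite[Theorem 1]{TYGP}. A road with delay function $f$ and flow $x$ holds $xf(x)$ vehicles. For flows $0 \le x \le y$ we have $xf(x) \le yf(x)$, and therefore
\begin{align}\label{eqn:key}
    \underbrace{yf(y) - xf(x)}_{\text{change in count}} \;\ge\; y\,\underbrace{\bigl(f(y)-f(x)\bigr)}_{\text{change in travel time}}.
\end{align}
The proof consists of \eqref{eqn:key}, the definition of capacity, and one evaluation of the Laplace tail.

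The argument keeps the capacity threshold and the failure probability of \cite{TYGP}, and it delivers the stated accuracy $\delta$ for every $\delta>0$. It does not need $f$ to be differentiable. It bounds the error by $\delta f(0)$, which on a congested road can be much smaller than $\delta$ times the true travel time.

\subsection{Related Work}\label{sec:intro:related}

Three lines of work bear on this paper: the private release of traffic data, the accuracy analysis in \cite{TYGP}, and geometric arguments about delay functions.

Differential privacy and the Laplace mechanism go back to Dwork, McSherry, Nissim and Smith \cite{DMNS}. In transportation they have been combined with secret sharing for routing \cite{TYGP} and for signal control \cite{TY}. Sealfon \cite{Sealfon} and Fioretto, Sen and Ziani \cite{FSZ} study the effect of privacy on shortest paths. Those two papers assume a bound on how much one individual can change an edge weight, so the passage from counts to travel times does not arise in them.

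The closest work is \cite[Appendix A]{TYGP}, which contains the only earlier proof of the theorem that we know. That proof compares the true count with $\frac{1}{\epsilon\delta}\log\frac1p$ and makes a separate tail estimate on each side. For small counts it shows that the true and estimated flows are likely both to be below capacity, in which case the travel times differ by at most $\delta f(0)$. We reuse this last observation. For large counts it differentiates the inverse of $x \mapsto xf(x)$, bounds the derivative of travel time with respect to count by the reciprocal of the flow, and integrates. For $\delta<1$ this gives relative error $\delta/(1-\delta)$, recorded there as $\delta+O(\delta^2)$. Inequality \eqref{eqn:key} is a finite-difference counterpart of that derivative bound. However, the integral in \cite{TYGP} is estimated using the \emph{smaller} of the two flows, whereas \eqref{eqn:key} involves the \emph{larger}. This change removes both the case distinction and the loss in the constant.

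Geometrically, $xf(x)$ is the area of a rectangle with a corner on the graph of $f$, and \eqref{eqn:key} says that the region between two nested rectangles contains the top strip of the larger one. Comparing such rectangles is an established technique. Correa, Schulz and Stier-Moses \cite{CSS} used it to give short proofs of bounds on the price of anarchy. We claim novelty only for the use of \eqref{eqn:key} in the present problem.

\subsection{Organization}

Section~\ref{sec:model} recalls the parts of the model that the theorem needs. Section~\ref{sec:analysis} states the theorem and discusses its hypotheses, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendix~\ref{pf:main}.

\section{Model}\label{sec:model}

This section describes a road and its noisy traffic count, following \cite{TYGP}. The theorem concerns one road $e$ at one time $k\Delta t$, so we drop these indices. Our $f$, $F$, $\tau$, $c$, $s$ and $S$ are written $f_e$, $F_e$, $\tau_e$, $c_{e,\delta}$, $s_e(k\Delta t)$ and $S_e(k\Delta t)$ there.

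\subsection{Flows, Counts and Travel Times}

The \emph{flow} $x \ge 0$ of a road is the rate at which vehicles enter it. The \emph{delay function} $f$ gives the travel time $f(x)$ at flow $x$, and $f(0)$ is the \emph{free-flow travel time}.

\begin{assumption}[Delay Function]\label{assump:delay}
The function $f$ is positive, non-decreasing and continuous on $[0,\infty)$.
\end{assumption}

\noindent This is Assumption 1 of \cite{TYGP} with differentiability weakened to continuity.

\begin{definition}[From Counts to Travel Times]\label{def:tau}
The \emph{traffic count} at flow $x$ is $F(x) := xf(x)$. The travel time assigned to a count $u \ge 0$ is $\tau(u) := f(F^{-1}(u))$.
\end{definition}

\noindent The inverse exists on $[0,\infty)$ because $F$ is continuous, strictly increasing and unbounded, with $F(0)=0$.

\begin{definition}[$\delta$-capacity]\label{def:capacity}
For $\delta>0$, the \emph{$\delta$-capacity} $c$ is the largest flow with $f(c) \le (1+\delta)f(0)$.
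\end{definition}

\subsection{Noisy Traffic Counts}

The protocol of \cite{TYGP} enters the theorem only through the following model of its output.

\begin{definition}[Laplace Mechanism]\label{def:laplace}
Given a true count $s \ge 0$ and a privacy level $\epsilon>0$, the published count is $S := s+Z$, where $Z$ has density $\frac{\epsilon}{2}e^{-\epsilon\abs{z}}$ on $\mathbb{R}$.
\end{definition}

\noindent Integrating the density gives
\begin{align}\label{eqn:tail}
    \Prob{\abs{Z} > r} = e^{-\epsilon r} \qquad \text{for } r \ge 0.
\end{align}
The published count can be negative, a situation that \cite{TYGP} does not discuss. We read a negative count as an empty road, so that $\tau(u) := \tau(0)$ for $u<0$. Remark~\ref{rem:negative} covers other conventions.

\section{Analysis: Accuracy of travel times computed from noisy counts}\label{sec:analysis}

In this section we compare the estimate $\tau(S)$ with the true travel time $\tau(s)$. We state the guarantee in Section~\ref{sec:analysis:thm} and examine its hypotheses in Section~\ref{sec:analysis:disc}.

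\subsection{The accuracy guarantee}\label{sec:analysis:thm}

The idea is to ask how many vehicles it takes to change the travel time by more than $\delta f(0)$. Such a change requires the larger of the two flows to exceed the capacity $c$. By \eqref{eqn:key} it therefore takes more than $\delta c f(0)$ vehicles, regardless of the count from which one starts. The threshold in the theorem says exactly that the noise exceeds this number with probability at most $p$.

\begin{theorem}[Accuracy of Travel Time Estimates]\label{thm:main}
Let $\epsilon,\delta>0$ and $p \in (0,1]$. Suppose that $f$ satisfies Assumption~\ref{assump:delay} and that its $\delta$-capacity $c$ satisfies
\begin{align}\label{eqn:threshold}
    (1+\delta)\,c\,f(0) \;\ge\; \frac{1}{\epsilon}\left(\frac{1}{\delta}+1\right)\log\frac{1}{p}.
\end{align}
Then for every $s \ge 0$, with probability at least $1-p$,
\begin{align}\label{eqn:additive}
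    \abs{\tau(S)-\tau(s)} \le \delta f(0),
\end{align}
and in particular
\begin{align}\label{eqn:relative}
    \frac{\abs{\tau(S)-\tau(s)}}{\tau(s)} \le \delta .
\end{align}
\end{theorem}

\noindent Conclusion \eqref{eqn:relative} is Theorem 1 of \cite{TYGP}. The proof is given in Appendix~\ref{pf:main} and uses nothing from the discussion below.

\subsection{Discussion}\label{sec:analysis:disc}

We first check that our conventions lose nothing from the original statement.

\begin{remark}[Degenerate parameters]
The statement in \cite{TYGP} nominally allows $\epsilon$, $\delta$ or $p$ to be zero. The right side of \eqref{eqn:threshold} is then infinite or undefined, so no finite capacity satisfies it. If $f$ never exceeds $(1+\delta)f(0)$, one may regard the capacity as infinite. All travel times then lie in $[f(0),(1+\delta)f(0)]$, and both conclusions hold with certainty.
\end{remark}

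\begin{remark}[Negative counts]\label{rem:negative}
The proof in \cite{TYGP} tacitly takes the travel time of a negative count to lie in $I := [f(0),(1+\delta)f(0)]$. Theorem~\ref{thm:main} holds under every such convention. Indeed, Appendix~\ref{pf:main} establishes \eqref{eqn:additive} on the event $\abs{Z} \le \delta c f(0)$, and the convention matters only if $S<0$. When both occur, $s < \delta c f(0) \le (1+\delta)cf(0) = F(c)$, where the equality holds by continuity of $f$. Hence $\tau(s)$ and $\tau(S)$ both lie in $I$, which gives \eqref{eqn:additive}.
\end{remark}

One may also ask whether so short an argument wastes anything. For conclusion \eqref{eqn:additive} it does not: the next example shows that the threshold \eqref{eqn:threshold} cannot be lowered.

\begin{example}[Steep delay functions]\label{ex:sharp}
Fix $c,t_0>0$ and let $f_n(x) := t_0\bigl(1+\delta (x/c)^n\bigr)$ for $n \ge 1$. Each $f_n$ has free-flow travel time $t_0$ and $\delta$-capacity $c$. Write $F_n$ and $\tau_n$ for the associated functions. As $n \to \infty$, we have $F_n(x) \to t_0x$ for $x<c$ and $F_n(x) \to \infty$ for $x>c$. Since $F_n$ is increasing, it follows that $F_n^{-1}(u) \to \min(u/t_0,\,c)$ for $u>0$, and so
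\begin{align*}
    \tau_n(u) = \frac{u}{F_n^{-1}(u)} \;\longrightarrow\; \max\left(t_0,\frac{u}{c}\right).
\end{align*}
The same limit holds for $u \le 0$, where $\tau_n(u)=t_0$. Take an integer $s>(1+\delta)ct_0$. The limit of $\abs{\tau_n(S)-\tau_n(s)}$ is at least $\min(\abs{Z}/c,\; s/c-t_0)$, which exceeds $\delta t_0$ whenever $\abs{Z}>\delta c t_0$. By Fatou's lemma and \eqref{eqn:tail},
\begin{align*}
    \liminf_{n\to\infty}\,\Prob{\abs{\tau_n(S)-\tau_n(s)}>\delta t_0} \;\ge\; e^{-\epsilon\delta c t_0}.
\end{align*}
If $c$ and $t_0$ violate \eqref{eqn:threshold}, the right side exceeds $p$. For large $n$, \eqref{eqn:additive} then fails with probability greater than $p$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We showed that the accuracy theorem of \cite{TYGP} follows from a single deterministic fact: changing the count by at most $\delta c f(0)$ vehicles changes the travel time by at most $\delta f(0)$. The same reasoning covers light and heavy traffic, and it does not depend on how steep the delay function is.

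The proof uses the noise only through the bound $\Prob{\abs{Z}>\delta c f(0)} \le p$, so it applies to any noise with this property. The protocol of \cite{TYGP} samples from an approximation to the Laplace distribution, and verifying this tail bound for a concrete sampler would extend the guarantee to it. A second direction is to find the best threshold for the relative bound \eqref{eqn:relative} alone, which Example~\ref{ex:sharp} does not determine.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Let $x \le y$ be the flows $F^{-1}(s)$ and $F^{-1}(\max(S,0))$, listed in increasing order. Since $f$ is non-decreasing, the error $D := \abs{\tau(S)-\tau(s)}$ equals $f(y)-f(x)$. Since $s \ge 0$ and $xf(x) \le yf(x)$,
\begin{align*}
    \abs{Z} \;\ge\; \abs{\max(S,0)-s} \;=\; yf(y)-xf(x) \;\ge\; yD.
\end{align*}
If $D>\delta f(0)$, then $f(y) = f(x)+D > (1+\delta)f(0) \ge f(c)$, so $y>c$ and hence $\abs{Z}>\delta c f(0)$. Therefore
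\begin{align*}
    \Prob{D>\delta f(0)} \;\le\; \Prob{\abs{Z}>\delta c f(0)} \;=\; e^{-\epsilon\delta c f(0)} \;\le\; p,
\end{align*}
where the last step holds because \eqref{eqn:threshold}, multiplied by $\frac{\epsilon\delta}{1+\delta}$, reads $\epsilon\delta c f(0) \ge \log\frac1p$. This proves \eqref{eqn:additive}, and \eqref{eqn:relative} follows from $\tau(s) \ge f(0) > 0$. \qed

\end{document}
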